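\documentclass{article}
\usepackage[a4paper,hmargin=2.54cm,vmargin=3.17cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,enumerate}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\allowdisplaybreaks

\title{\textbf{Fixed-Coefficient Inertial Bregman Proximal Gradient Algorithms for Nonconvex Problems: An Exact Criterion for Stationary Convergence with Every Kernel on $\R^d$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a supercoercive sum $f+g$ of two possibly nonconvex functions, where $f$ is $L$-smooth adaptable with respect to a kernel $h$ on $\R^d$. The inertial Bregman Proximal Gradient (BPG) algorithm of Zhang, Zhang and Peng has bounded iterates with critical cluster points if its inertia is small compared with the strong convexity modulus of $h$. We determine which linear inertial terms give this guarantee for every kernel. The linear term of the subproblem may be any fixed, absolutely summable combination of past iterates and past values of $\nabla h$ and $\nabla f$, provided that it uses a most recent gradient and reduces at rest to BPG with step-size at most $1/L$. We prove that the guarantee holds on all problems if and only if the update can be rewritten as an average of dual vectors with nonincreasing, aperiodic weights. If no rewriting with nonincreasing weights exists for the gradient coefficients, we construct a smooth problem, with a kernel of any prescribed strong convexity modulus, on which the iterates approach a cycle of noncritical points. The criterion is explicit for every finite memory. No algorithm satisfying it moves ahead of BPG on a one-dimensional problem with strictly convex subproblems.
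\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{P}
\inf\{\Psi(x):=f(x)+g(x):x\in\R^d\},\tag{P}
\end{equation}
where $f$ is continuously differentiable, $g$ is proper and lower semicontinuous, and neither has to be convex. When the curvature of $f$ is bounded by $L$ times that of a convex kernel $h$, a standard method is the Bregman Proximal Gradient (BPG) algorithm \cite{BBT,LFN,BSTV},
\[
x^{k}\in\arg\min_x\{\lambda g(x)+h(x)-\langle p^k,x\rangle\},\qquad p^k=\nabla h(x^{k-1})-\lambda\nabla f(x^{k-1}).
\]
Its step-size rule $\lambda\le1/L$ involves no further information about $h$.

Following the inertial methods of \cite{iPiano,BCL}, one can add $\beta(x^{k-1}-x^{k-2})$ to $p^k$. Zhang, Zhang and Peng \cite{ZZP} analyzed this algorithm, called iBPG, for smooth adaptable $f$. With constant parameters, they proved that the iterates are bounded and their cluster points are critical if $h$ is $\sigma$-strongly convex and
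\[
0\le\beta<\tfrac{\sigma}{2}(1-\lambda L).
\]
This rule depends on the kernel. It is natural to ask whether a better inertial term would remove the dependence. One could use differences of $\nabla h$ or of $\nabla f$, use a longer memory as in \cite{LFP}, or feed back earlier vectors $p^j$.

Only partial answers are known. Other inertial Bregman methods adapt their coefficients by backtracking or resets \cite{CoCaIn,YTT}, or assume a triangle scaling property of $h$ \cite{Godeme}. Geiping and Moeller \cite[Section 4.4]{GM} considered inertia built from Bregman distances and noted that the usual Lyapunov argument breaks down. From numerical worst-case computations on convex problems, Dragomir, Taylor, d'Aspremont and Bolte \cite[Section 4.5.3]{DTAB} conjectured that inertial methods with non-adaptive coefficients fail under relative smoothness alone. The closest positive result is due to Wang, Themelis, Ou and Wang \cite{WTOW}. They give sufficient conditions for one method with memory two, and for general kernels their inertia has to be nonpositive.

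We give a necessary and sufficient condition for memory of any length, including infinite memory. The condition is that $p^k$ can be written as a convex combination of earlier vectors $p^j$ and $\nabla h(x^j)\pm\nabla f(x^j)/L$, with weights that do not increase with age. We call this \emph{monotone averaging}. If the subproblems can have several solutions, the weights must also be aperiodic. This limits improvements of \cite{ZZP} in two ways. No nonzero combination of past iterates can be added to $p^k$ independently of $\sigma$. Moreover, even when $\sigma$ is known, past gradients can enter only through monotone averaging.

Several ingredients come from earlier work. Averages of majorants appear in \cite{Mairal}, and the optimal value of the subproblem is used in the merit function of \cite{WTOW}. A smooth adaptable pair is interpolated through two independent convex functions in \cite{DTAB}. Symmetric, locally attracting cycles are constructed for the Euclidean heavy-ball method in \cite{GTD}. For that method, \cite{PT} compares multipliers with periodic orbits and constructs runs in $\R^3$ that approach planar cycles. Our dual certificate is a multiplier of the type introduced in \cite{ZF}. The new step is to show that such certificates force monotone averaging, which in turn gives a descent inequality.

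\textbf{Outline and Contributions.} Section 2 fixes notation, and Section 3 defines the algorithms and monotone averaging. Section 4 begins with a descent lemma. Sufficiency is established in Section 4.1 and the counterexamples are stated in Section 4.2. Section 4.3 gives the exact criterion (Theorem \ref{T:main}) and its consequences. All proofs are in the Appendix. We do not treat varying coefficients or gradients evaluated at extrapolated points. The counterexamples allow nonconvex $f$ and $g$, as \cite{ZZP} does, and their dimension depends on the coefficients.

\section{Preliminaries}
We write $\partial$ for the limiting subdifferential \cite[Definition 8.3]{RW}. A point $x$ is \emph{critical} if $0\in\partial\Psi(x)=\nabla f(x)+\partial g(x)$.

Coefficient sequences are real and indexed by $j\ge1$. For such sequences we put
\[
\|y\|_1=\sum_{j}|y_j|,\qquad \Delta y_j=y_j-y_{j+1},\qquad (y*y')_j=\sum_{n=1}^{j-1}y_ny'_{j-n},\qquad \hat y(z)=\sum_jy_jz^j.
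\]
Unless indicated otherwise, sums over $j$ run over $j\ge1$ and sums over $i$ run over $\{1,2\}$. We use two standard facts.
\begin{description}
\item[(F1)] Let $\|y\|_1<1$. If a bounded nonnegative sequence $(\epsilon_k)_{k\in\Z}$ satisfies $\epsilon_k\le\sum_j|y_j|\epsilon_{k-j}+o(1)$ as $k\to+\infty$, then $\epsilon_k\to0$. Indeed, $\limsup\epsilon_k\le\|y\|_1\limsup\epsilon_k$.
\item[(F2)] For a real matrix $K$, either $Kv>0$ for some $v\ge0$, or $K^\top\gamma\le0$ for some probability vector $\gamma$. The inequalities are componentwise. This is Ville's alternative, a form of the minimax theorem for matrix games.
\end{description}

\subsection{Smooth Adaptable Functions}
\begin{definition}[\cite{BSTV}]
A \emph{kernel} on $\R^d$ is a convex $C^1$ function $h:\R^d\to\R$. Its Bregman distance is $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. For $f\in C^1(\R^d)$, the pair $(f,h)$ is \emph{$L$-smooth adaptable} if the two functions
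\[
h_1:=h-f/L,\qquad h_2:=h+f/L
\]
are convex.
\end{definition}
Any two convex $C^1$ functions arise in this way, with $h=(h_1+h_2)/2$ and $f=L(h_2-h_1)/2$.

\section{Inertial Bregman Proximal Gradient Algorithms with Fixed Coefficients}
Fix $L>0$ and $0<\lambda\le1/L$. An \emph{instance} is a triple $(h,f,g)$, in any dimension, with the following properties. They are Assumptions 1 and 2 of \cite{ZZP}.
\begin{assumption}\label{A:inst}
The function $h$ is a kernel on $\R^d$, the pair $(f,h)$ is $L$-smooth adaptable, and $g$ is proper and lower semicontinuous. The objective is supercoercive: $\Psi(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. In particular $\Psi^*:=\inf\Psi>-\infty$.
\end{assumption}

\begin{algorithm}[htb]
\caption{Inertial BPG with coefficient sequences $a,b,c$}\label{Alg}
\begin{algorithmic}
\STATE \textbf{Initialization:} choose $x^0\in\R^d$ and put $x^k=x^0$ for $k<0$.
\STATE \textbf{For} $k=1,2,\dots$, compute
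\begin{align}
p^k&=\sum_j\big(a_j\nabla h(x^{k-j})-b_j\nabla f(x^{k-j})+c_jx^{k-j}\big),\label{E:p}\\
x^k&\in\arg\min_x\{\lambda g(x)+h(x)-\langle p^k,x\rangle\}.\label{E:x}
\end{align}
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{A:coef}
The sequences $a,b,c$ are absolutely summable, with
\[
\sum_ja_j=1,\qquad\sum_jb_j=\lambda,\qquad\sum_jc_j=0,\qquad(a_1,b_1)\ne(0,0).
\]
\end{assumption}
Assumption \ref{A:coef} is in force throughout. The three sums say that a step taken from rest is a BPG step. The algorithm iBPG is the case $a=(1,0,\dots)$, $b=(\lambda,0,\dots)$, $c=(\beta,-\beta,0,\dots)$. Infinite sequences arise when earlier vectors $p^j$ are fed back, as in Corollary \ref{C:hb}. We use \eqref{E:p} to define $p^k$ for $k\le0$ as well.

We will work with
\[
G=h+\lambda g,\qquad w^1=\tfrac12(a+Lb),\qquad w^2=\tfrac12(a-Lb),\qquad\omega_i=\sum_jw^i_j.
\]
Thus $\omega_1=(1+\lambda L)/2$ and $\omega_2=(1-\lambda L)/2$ are nonnegative and sum to one. Moreover,
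\begin{equation}\label{E:split}
\lambda\Psi=G-\omega_1h_1-\omega_2h_2,\qquad p^k=\sum_{i,j}w^i_j\nabla h_i(x^{k-j})+\sum_jc_jx^{k-j}.
\end{equation}
Since $h_1$ and $h_2$ have affine minorants, $G$ is supercoercive and \eqref{E:x} has a solution.

\begin{definition}
A \emph{run} is a sequence generated by Algorithm \ref{Alg}. The algorithm has \emph{stationary convergence} on an instance if every run is bounded and has only critical cluster points.
\end{definition}

\begin{definition}\label{D:ma}
The pair $(a,b)$ is a \emph{monotone averaging} if there are nonnegative, nonincreasing, summable sequences $\pi,\rho^1,\rho^2$ such that
\begin{equation}\label{E:ma}
w^i=\rho^i+\pi*w^i,\qquad i=1,2.
\end{equation}
It is \emph{aperiodic} if, for each $i$ with $w^i\ne0$, the set $J_i=\{j:\Delta\rho^i_j>0\}$ has greatest common divisor $1$.
\end{definition}

Induction in \eqref{E:ma} gives $w^i\ge0$, and summation gives $\|\pi\|_1+\|\rho^1\|_1+\|\rho^2\|_1=1$. The numbers $\rho^i_1=w^i_1$ are not both zero, so $\|\pi\|_1<1$. If $c=0$, the update is therefore the convex combination
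\begin{equation}\label{E:avg}
p^k=\sum_j\pi_jp^{k-j}+\sum_{i,j}\rho^i_j\nabla h_i(x^{k-j}).
\end{equation}
In terms of generating functions, \eqref{E:ma} reads
\begin{equation}\label{E:gf}
(1-z)(1-\hat\pi(z))\,\hat w^i(z)=z\sum_j\Delta\rho^i_j\,(1-z^j),\qquad|z|\le1.
\end{equation}
So for $w^i\ne0$ we have $\gcd J_i=1$ exactly when $\hat w^i$ has no zero on the unit circle. In particular, aperiodicity does not depend on the choice of $\pi$.

\section{Convergence Analysis}
The objective values along a run need not decrease. We follow instead the minimum values $\Phi_k=\min M_k$ of the models
\[
M_k(x)=\lambda\Psi(x)+\sum_{i,j}w^i_jD_{h_i}(x,x^{k-j}),\qquad k\in\Z.
\]

\begin{lemma}\label{L:descent}
Let $c=0$ and let $(a,b)$ be a monotone averaging. Put $E_k=\sum_{i,j}\Delta\rho^i_jD_{h_i}(x^k,x^{k-j})$. On every instance, every run satisfies
\[
\lambda\Psi(x^k)\le\Phi_k,\qquad\Phi_{k+1}\le\Phi_k-E_k\qquad(k\ge1).
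\]
Consequently the run is bounded, $\sum_kE_k<\infty$, and $\min_{1\le k\le K}E_k\le\lambda(\Psi(x^0)-\Psi^*)/K$.
\end{lemma}

\subsection{Stationary Convergence}
The quantity $E_k$ compares $x^k$ with $x^{k-j}$ only at the lags $j\in J_i$. Either of two conditions lets us pass to all lags.

\begin{theorem}\label{T:suff}
Let $c=0$ and let $(a,b)$ be a monotone averaging. Then Algorithm \ref{Alg} has stationary convergence on every instance for which $h+\lambda g$ is strictly convex. If the averaging is aperiodic, it has stationary convergence on every instance.
\end{theorem}

\subsection{Counterexamples}
The next lemma is the main step toward necessity. In the counterexample, $v^i_m$ will be the Bregman distance of $h_i$ between two points of a cycle that are $m$ steps apart.

\begin{lemma}\label{L:alt}
Suppose that $(a,b)$ is not a monotone averaging. Then there are $N\ge2$ and $N$-periodic sequences $v^1,v^2$ on $\Z$ such that, with $u_m=\sum_{i,j}w^i_jv^i_{m-j}$,
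\[
v^i_0=0,\qquad u_0\ne0,\qquad\text{and}\qquad v^i_m>0,\quad u_m>u_0\quad\text{for }m\notin N\Z.
\]
\end{lemma}

\begin{theorem}\label{T:cycle}
Suppose that $(a,b)$ is not a monotone averaging. For every $c$ and every $\sigma>0$ there are $N\ge2$, an instance on $\R^{N+1}$ and a starting point such that:
\begin{enumerate}[(i)]
\item $h$, $f$ and $g$ are $C^\infty$ with bounded Hessians;
\item $h$ is $\sigma$-strongly convex and $h+\lambda g$ is strongly convex, so the run is unique;
\item the run is bounded and has exactly $N$ cluster points, none of which is critical, and the distance between consecutive iterates tends to $\sqrt2$.
\end{enumerate}
\end{theorem}

These instances also satisfy the strong convexity and smoothness hypotheses that \cite{ZZP} uses for global convergence. Two further obstructions remain.

\begin{proposition}\label{P:rest}
\begin{enumerate}[(i)]
\item If $c\ne0$, there is an instance on $\R$, with $f=0$ and strictly convex quadratic $h$ and $g$, that has an unbounded run.
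\item If $c=0$ and $(a,b)$ is a monotone averaging that is not aperiodic, there is an instance on $\R^2$ with a run that has a noncritical cluster point.
\end{enumerate}
\end{proposition}

\subsection{The Exact Criterion}
Theorems \ref{T:suff} and \ref{T:cycle} and Proposition \ref{P:rest} together give the main result.

\begin{theorem}\label{T:main}
Let $0<\lambda\le1/L$ and let Assumption \ref{A:coef} hold.
\begin{enumerate}[(i)]
\item Algorithm \ref{Alg} has stationary convergence on every instance if and only if $c=0$ and $(a,b)$ is an aperiodic monotone averaging.
\item It has stationary convergence on every instance with $h+\lambda g$ strictly convex if and only if $c=0$ and $(a,b)$ is a monotone averaging.
\end{enumerate}
\end{theorem}

For finite memory the criterion can be read off the coefficients.

\begin{corollary}\label{C:fin}
Finitely supported sequences $a,b$ form a monotone averaging if and only if
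\[
a_j-a_{j+1}\ge L\,|b_j-b_{j+1}|\qquad\text{for all }j\ge1.
\]
In that case $\pi=0$ and $\rho^i=w^i$.
\end{corollary}

\begin{remark}
Here are three cases with $c=0$ and memory two.
\begin{enumerate}[(i)]
\item Replace the inertial term of iBPG by $\beta(\nabla h(x^{k-1})-\nabla h(x^{k-2}))$. Then $a=(1+\beta,-\beta)$ and $b=(\lambda,0)$, and the condition is $-\frac12(1-\lambda L)\le\beta\le0$. Every positive $\beta$ fails, however small the step-size.
\item The method of \cite{WTOW} has $a=(1+\beta,-\beta)$ and $b=(2\lambda,-\lambda)$. The condition becomes $\lambda L\le\min\{-\beta,(1+2\beta)/3\}$, which agrees up to its boundary with the sufficient condition in \cite[Corollary 3.9(A)]{WTOW}.
\item Let $a=(1-s,s)$ and $b=\lambda a$ with $0\le s<1$. Every step minimizes a majorant of $\lambda\Psi$. Nevertheless, stationary convergence on all instances holds only for $s<1/2$, and Theorem \ref{T:cycle} applies for $s>1/2$. So nonnegative weights are not enough.
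\end{enumerate}
\end{remark}

Positive inertia becomes possible when it acts on $p^k$ itself.

\begin{corollary}\label{C:hb}
Let $0\le\beta<1$ and $0<\alpha<2(1+\beta)$. Start from $p^0=p^1=\nabla h(x^0)-\lambda\nabla f(x^0)$ and combine \eqref{E:x} with
\[
p^{k+1}=p^k+\alpha\big(\nabla h(x^k)-\lambda\nabla f(x^k)-p^k\big)+\beta(p^k-p^{k-1}),\qquad k\ge1.
\]
This algorithm has stationary convergence on every instance if and only if $\sqrt\alpha+\sqrt\beta\le1$.
\end{corollary}

For $g=0$ we have $p^k=\nabla h(x^k)$ for $k\ge1$, and this is mirror descent with step-size $\alpha\lambda$ and heavy-ball inertia $\beta$. Thus a method with fixed positive inertia can converge for every kernel, contrary to the broadest reading of the conjecture in \cite{DTAB}. However, neither this method nor any other monotone averaging overtakes BPG in one dimension.

\begin{corollary}\label{C:slow}
Let $c=0$ and let $(a,b)$ be a monotone averaging. Consider an instance on $\R$ with $h+\lambda g$ strictly convex, and let $y^k$ be the BPG iterates with step-size $\lambda$ and $y^0=x^0$. Then $y^k$ converges monotonically to a critical point $y^*$, and $x^k$ lies between $x^0$ and $y^k$. In particular $|x^k-y^*|\ge|y^k-y^*|$ for all $k\ge0$.
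\end{corollary}

\section*{Appendix}
\subsection*{A\quad Proof of Lemma \ref{L:descent}}
By \eqref{E:split}, $M_k$ differs from $G-\langle p^k,\cdot\rangle$ by a constant. Hence $\Phi_k=M_k(x^k)$ for $k\ge1$, and $w^i\ge0$ gives $\Phi_k\ge\lambda\Psi(x^k)$. For $k\le1$ we have $M_k=M_1$, so $\Phi_k=\Phi_1\le M_1(x^0)=\lambda\Psi(x^0)$.

Write $V^i_k=D_{h_i}(\cdot,x^k)$ and $R_k=\sum_{i,j}w^i_jV^i_{k-j}$, so that $M_k=\lambda\Psi+R_k$. All series below converge absolutely, since only finitely many distinct points precede any given iterate. By \eqref{E:ma},
\[
R_k=\sum_j\pi_jR_{k-j}+\sum_{i,j}\rho^i_jV^i_{k-j}.
\]
Subtract this from the same identity for $k+1$, and use $\pi_1=\sum_j\Delta\pi_j$ and $\rho^i_1=\sum_j\Delta\rho^i_j$. On $\operatorname{dom}g$ we obtain
\begin{equation}\label{E:diff}
M_{k+1}-M_k=\sum_j\Delta\pi_j\,(M_k-M_{k-j})+\sum_{i,j}\Delta\rho^i_j\,(V^i_k-V^i_{k-j}).
\end{equation}
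Let $k\ge1$ and suppose that $\Phi_l$ is nonincreasing for $l\le k$, which is true for $k=1$. Then
\[
M_k(x^k)-M_{k-j}(x^k)\le\Phi_k-\Phi_{k-j}\le0,\qquad V^i_k(x^k)=0.
\]
Evaluating \eqref{E:diff} at $x^k$ gives $\Phi_{k+1}\le M_{k+1}(x^k)\le\Phi_k-E_k$. Since $E_k\ge0$, the induction continues.

It follows that $\lambda\Psi(x^k)\le\Phi_1<\infty$ for $k\ge1$, so the run is bounded. Summation gives $\sum_kE_k\le\Phi_1-\lambda\Psi^*$, and the rate follows.\qed

\subsection*{B\quad Proof of Theorem \ref{T:suff}}
Put $q^k_i=\nabla h_i(x^k)$. By Lemma \ref{L:descent}, the sequences $x^k$, $q_i^k$ and $p^k$ are bounded. The set
\[
H_i=\{j\in\Z:q^k_i-q^{k-j}_i\to0\text{ as }k\to\infty\}
\]
is a subgroup of $\Z$. It contains $J_i$. Indeed, for $j\in J_i$ we have $D_{h_i}(x^k,x^{k-j})\to0$, so every cluster point $(x,y)$ of $(x^k,x^{k-j})$ satisfies $D_{h_i}(x,y)=0$. Then $x$ minimizes $D_{h_i}(\cdot,y)$, which gives $\nabla h_i(x)=\nabla h_i(y)$.

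We claim that $H_i=\Z$ whenever $w^i\ne0$. In the aperiodic case this follows from $J_i\subset H_i$. Suppose instead that $G$ is strictly convex. By \eqref{E:avg},
\[
p^{k+1}-p^k=\sum_j\pi_j(p^{k+1-j}-p^{k-j})+\sum_{i,j}\Delta\rho^i_j\,(q^k_i-q^{k-j}_i).
\]
The last sum tends to zero by dominated convergence, so $p^{k+1}-p^k\to0$ by (F1). The conjugate $G^*$ is finite and has a unique subgradient at each point. It is therefore $C^1$, and $x^k=\nabla G^*(p^k)$ for $k\ge1$. Uniform continuity on bounded sets gives $x^{k+1}-x^k\to0$ and then $1\in H_i$. This proves the claim.

In both cases, dominated convergence yields
\[
p^k-\nabla h(x^k)+\lambda\nabla f(x^k)=\sum_{i,j}w^i_j(q_i^{k-j}-q_i^k)\to0.
\]
Let $x^k\to\bar x$ along a subsequence. Along it, $p^k\to\bar p:=\nabla h(\bar x)-\lambda\nabla f(\bar x)$. For every $x$ we have $G(x^k)-\langle p^k,x^k\rangle\le G(x)-\langle p^k,x\rangle$. By lower semicontinuity, $\bar x$ minimizes $G-\langle\bar p,\cdot\rangle$. Fermat's rule gives $\bar p\in\nabla h(\bar x)+\lambda\partial g(\bar x)$, so $\bar x$ is critical.\qed

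\subsection*{C\quad Proof of Lemma \ref{L:alt}}
For an odd prime $N$ and $m\in\Z_N=\Z/N\Z$, let $\bar w^i_m$ be the sum of $w^i_j$ over $j\equiv m\pmod N$. Consider the matrix
\[
K_{m,(i,n)}=\bar w^i_{m-n}-\bar w^i_{-n},\qquad m,n\in\Z_N\setminus\{0\},\quad i\in\{1,2\}.
\]
For $N$-periodic $v^1,v^2$ with $v^i_0=0$ we have $(Kv)_m=u_m-u_0$.

Suppose first that for arbitrarily large primes $N$ there is $v\ge0$ with $Kv>0$. For large $N$ we have $(\bar w^1_1,\bar w^2_1)\ne(0,0)$, so $u_0$ is a nonzero linear function of $v$. A small perturbation then gives $v>0$, $Kv>0$ and $u_0\ne0$, as required.

Otherwise, (F2) provides for every large prime $N$ a probability vector $\gamma^N$ on $\Z_N\setminus\{0\}$ such that
\begin{equation}\label{E:super}
\sum_m\gamma^N_m\,\bar w^i_{j+m}\le\bar w^i_j\qquad(j\in\Z_N\setminus\{0\},\ i=1,2).
\end{equation}
We show that $(a,b)$ is then a monotone averaging, contrary to the hypothesis.

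\medskip\noindent\emph{Step 1: the weights are nonnegative.}
Choose $m$ with $\gamma^N_m>0$. If $\bar w^i$ attains its minimum at $j\ne0$, then by \eqref{E:super} it also does so at $j+m$. Since $N$ is prime, the progression $j,j+m,j+2m,\dots$ reaches $0$. Thus $\bar w^i_j\ge\bar w^i_0$ for all $j$. As $N\to\infty$, we have $\bar w^i_0\to0$ and $\bar w^i_j\to w^i_j$ for fixed $j\ge1$. Hence $w^i\ge0$. It follows that $a=w^1+w^2\ge0$, and $a_1>0$ by Assumption \ref{A:coef}.

\medskip\noindent\emph{Step 2: the vectors $\gamma^N$ have a limit.}
Represent the nonzero residues by $1$ and by $-n$ with $1\le n\le N-2$. Add the two inequalities \eqref{E:super} at $j=n+1$ and keep only the term $m=-n$. This gives $a_1\gamma^N_{-n}\le\bar w^1_{n+1}+\bar w^2_{n+1}$. Therefore
\[
\sum_{n\ge n_0}\gamma^N_{-n}\le\frac1{a_1}\sum_{j>n_0}a_j\qquad(n_0\ge1),
\]
uniformly in $N$. So a subsequence of $\gamma^N$ converges pointwise to a probability distribution $\gamma$ on $\{1\}\cup\{-1,-2,\dots\}$. Dropping nonnegative terms in \eqref{E:super} and passing to the limit, we get
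\begin{equation}\label{E:lim}
\gamma_1w^i_{j+1}+\sum_{n=1}^{j-1}\gamma_{-n}w^i_{j-n}\le w^i_j\qquad(j\ge1,\ i=1,2).
\end{equation}
The same inequalities hold with $a$ in place of $w^i$. If $\gamma_1=0$, both of their sides sum to $1$ over $j$, so all of them are equalities. At $j=1$ this says $a_1=0$, which is false. Hence $\gamma_1>0$.

\medskip\noindent\emph{Step 3: construction of the averaging.}
Define
\[
\pi_j=\frac1{\gamma_1}\sum_{n\ge j}\gamma_{-n},\qquad\rho^i=w^i-\pi*w^i.
\]
Then $\pi$ is nonincreasing and tends to zero, $\Delta\pi_n=\gamma_{-n}/\gamma_1$, and $1+\pi_1=1/\gamma_1$. By \eqref{E:lim},
\[
\rho^i_{j+1}-\rho^i_j=w^i_{j+1}-(1+\pi_1)w^i_j+\sum_{n=1}^{j-1}\Delta\pi_n\,w^i_{j-n}\le0.
\]
Since $w^i$ is summable and $\pi_j\to0$, we also have $\rho^i_j\to0$. Hence $0\le\rho^i\le w^i$, and $\rho^i$ is summable. Finally, $\pi*a\le a$ gives $\|\pi\|_1\le1$. All requirements of Definition \ref{D:ma} are met.\qed

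\subsection*{D\quad Proof of Theorem \ref{T:cycle}}
We build a cycle, show that it attracts, and add one coordinate that leads a run from rest toward it. Let $e_k$, $k\in\Z_N$, be the standard basis of $\R^N$.

\begin{lemma}\label{L:interp}
Let $\epsilon>0$, and let $y^k\in\R^N$ satisfy $\langle y^k,e_k-e_l\rangle>\epsilon$ for all $k\ne l$ in $\Z_N$. There is a convex, Lipschitz, $C^\infty$ function $\varphi_0$ with bounded Hessian such that $\varphi=\varphi_0+\frac\epsilon2\|\cdot\|^2$ satisfies $\nabla\varphi(e_k+\xi)=y^k+\epsilon\xi$ for all $k$ and all small $\xi$.
\end{lemma}
\begin{proof}
The affine functions $\ell_k(x)=\langle y^k-\epsilon e_k,x-e_k\rangle$ satisfy $\ell_k(e_k)=0$ and $\ell_k(e_l)<0$ for $l\ne k$. So $\max_l\ell_l=\ell_k$ near $e_k$. Let $\varphi_0$ be the convolution of $\max_l\ell_l$ with a smooth probability density supported in a small ball around $0$.
\end{proof}

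\begin{lemma}\label{L:clock}
Given $\sigma>0$, there are $\theta_1,\theta_2\ge\sigma$ and $\kappa>0$ with the following properties. The sequence $y=\theta_1w^1+\theta_2w^2+c$ satisfies $\kappa\|y\|_1<1$. If
\[
t_k=1\quad(k\le0),\qquad t_k=\kappa\sum_jy_jt_{k-j}\quad(k\ge1),
\]
then $t_0,t_1,\dots$ are nonzero, are pairwise distinct, and tend to zero.
\end{lemma}
\begin{proof}
Since $(w^1_1,w^2_1)\ne(0,0)$, we can choose $\theta_1,\theta_2\ge\sigma$ with $y_1\ne0$. Also $\sum_jy_j=\omega_1\theta_1+\omega_2\theta_2>0$. Hence $t_k$ is a polynomial in $\kappa$ of degree exactly $k$ for $k\ge0$. For all but countably many $\kappa$, the values of these polynomials are nonzero and distinct. Choose such a $\kappa$ in $(0,1/\|y\|_1)$. Then $|t_k|\le1$ by induction, and $t_k\to0$ by (F1).
\end{proof}

We use Lemma \ref{L:clock} as follows. Given $h_1,h_2,G$, a sequence $x^k$ that is constant for $k\le0$, and $R>0$, set
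\begin{equation}\label{E:lift}
\tilde h_i(x,t)=h_i(x)+\frac{\theta_i}2t^2,\qquad\tilde G_0(x,t)=G(x)+\frac{t^2}{2\kappa},\qquad X^k=(x^k,Rt_k).
\end{equation}
Let $p^k$ be the vector computed from $(x^k)$ by \eqref{E:split}. For $k\ge1$, the corresponding vector for $(X^k)$ and $\tilde h_1,\tilde h_2$ is
\begin{equation}\label{E:liftp}
\tilde p^k=(p^k,Rt_k/\kappa).
\end{equation}
Furthermore, $\tilde G_0-\sum_i\omega_i\tilde h_i=\lambda\Psi(x)+\frac12(\kappa^{-1}-\sum_jy_j)t^2$, and the coefficient of $t^2$ is positive.

\medskip\noindent\emph{Step 1: a cycle of noncritical points.}
Put $\tau=2(\sigma\|a\|_1+\|c\|_1)\ge2\sigma$. Take $N,v^1,v^2$ from Lemma \ref{L:alt}. After multiplying $v^1$ and $v^2$ by a common large constant, we may assume
\[
|u_0|>\|c\|_1,\qquad\text{and}\qquad v^i_m>\sigma,\quad u_m-u_0>\tau+\|c\|_1\quad\text{for }m\notin N\Z.
\]
Define the $N$-periodic vectors
\[
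\bar q^k_i=-\sum_{l\in\Z_N}v^i_{k-l}e_l,\qquad
\bar p^k=\sum_{i,j}w^i_j\bar q_i^{k-j}+\sum_jc_je_{k-j}=-\sum_{l\in\Z_N}u_{k-l}e_l+\sum_jc_je_{k-j}.
\]
For $l\ne k$ in $\Z_N$,
\[
\langle\bar q_i^k,e_k-e_l\rangle=v^i_{k-l}>\sigma,\qquad\langle\bar p^k,e_k-e_l\rangle\ge u_{k-l}-u_0-\|c\|_1>\tau.
\]
Lemma \ref{L:interp} gives $\sigma$-strongly convex $h_1,h_2$, a $\tau$-strongly convex $G$, and $r>0$ such that
\begin{equation}\label{E:local}
\nabla h_i(e_k+\xi)=\bar q_i^k+\sigma\xi,\qquad\nabla G(e_k+\xi)=\bar p^k+\tau\xi\qquad(\|\xi\|\le r).
\end{equation}
The function $\lambda\Psi=G-\sum_i\omega_ih_i$ equals $\frac{\tau-\sigma}2\|\cdot\|^2$ plus a Lipschitz function, so it is supercoercive. No $e_k$ is critical, because $\langle\bar q_i^k,e_k\rangle=0$ and therefore
\[
|\langle\lambda\nabla\Psi(e_k),e_k\rangle|=|\langle\bar p^k,e_k\rangle|\ge|u_0|-\|c\|_1>0.
\]

\medskip\noindent\emph{Step 2: a sequence that obeys the algorithm after finitely many steps.}
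The error in $p^k$ caused by a constant history in place of a periodic one is
\[
\delta^k=\sum_{j>k}\Big(\sum_iw^i_j(\bar q^0_i-\bar q_i^{k-j})+c_j(e_0-e_{k-j})\Big).
\]
It tends to zero. Choose $T\ge1$ with $\|\delta^k\|\le\tau r/2$ for $k>T$, and define
\[
\xi^k=0\quad(k\le T),\qquad\tau\xi^k=\sum_j(\sigma a_j+c_j)\xi^{k-j}+\delta^k\quad(k>T).
\]
Since $\|\sigma a+c\|_1\le\tau/2$, induction gives $\|\xi^k\|\le r$, and (F1) gives $\xi^k\to0$. Put $x^k=e_0$ for $k\le0$ and $x^k=e_k+\xi^k$ for $k\ge1$. By \eqref{E:split} and \eqref{E:local},
\[
p^k=\bar p^k+\sum_j(\sigma a_j+c_j)\xi^{k-j}+\delta^k=\nabla G(x^k)\qquad(k>T).
\]

\medskip\noindent\emph{Step 3: correction of the first $T$ steps.}
Apply \eqref{E:lift}. Each $t_k$ is an isolated point of $\{0,t_0,t_1,\dots\}$. For $1\le k\le T$ we can therefore choose smooth functions $\chi_k:\R\to[0,1]$ with disjoint compact supports, such that $\chi_k=1$ near $t_k$ and $\chi_k=0$ near every other point of this set.

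Choose also $\psi_k\in C_c^\infty(\R^N)$ with
\[
\nabla\psi_k(x^k)=p^k-\nabla G(x^k),\qquad\sup_x\|\nabla^2\psi_k(x)\|\le\tau/2.
\]
To obtain it, take any $\psi\in C_c^\infty(\R^N)$ with the required gradient at $0$, and put $\psi_k(x)=s\psi((x-x^k)/s)$ for large $s$. Now set
\[
\tilde G(x,t)=\tilde G_0(x,t)+\sum_{k=1}^T\chi_k(t/R)\psi_k(x).
\]
In the Hessian of the added sum, the $xx$-block has norm at most $\tau/2$, and the other blocks are uniformly $O(1/R)$ as $R\to\infty$. Hence $\tilde G$ is strongly convex for large $R$. By \eqref{E:liftp}, Step 2 and the choice of $\psi_k$, we have $\nabla\tilde G(X^k)=\tilde p^k$ for every $k\ge1$.

Define
\begin{equation}\label{E:recover}
\tilde h=\tfrac12(\tilde h_1+\tilde h_2),\qquad\tilde f=\tfrac L2(\tilde h_2-\tilde h_1),\qquad\tilde g=(\tilde G-\tilde h)/\lambda.
\end{equation}
The added sum is bounded, so $\tilde f+\tilde g$ is supercoercive. Thus $(\tilde h,\tilde f,\tilde g)$ is an instance satisfying (i) and (ii), and $(X^k)$ is its run from $(e_0,R)$. We have $X^k-(e_k,0)\to0$. The added sum vanishes near $t=0$, so the $x$-part of the gradient of $\tilde f+\tilde g$ at $(e_k,0)$ is $\nabla\Psi(e_k)\ne0$. This proves (iii).\qed

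\subsection*{E\quad Proof of Proposition \ref{P:rest}}
(i) The function $\hat c$ is holomorphic and nonconstant in the open unit disc, and $\hat c(0)=0$. By the open mapping theorem it takes some value $\mu>0$ there. By Hurwitz's theorem, for small $\epsilon\in(0,\mu)$ the function $\mu-\hat c-\epsilon\hat a$ has a zero $z_0$ in the open disc. Clearly $z_0\ne0$.

Take $h(x)=\epsilon x^2/2$, $f=0$, $g(x)=(\mu-\epsilon)x^2/(2\lambda)$ and $x^0=1$. The run satisfies $\mu x^k=\sum_j(c_j+\epsilon a_j)x^{k-j}$ for $k\ge1$. If $y_k=x^k-1$ were bounded, we would have
\[
\big(\mu-\hat c(z)-\epsilon\hat a(z)\big)\hat y(z)=-\frac{(\mu-\epsilon)z}{1-z}\qquad(|z|<1).
\]
This fails at $z_0$.

\medskip\noindent
(ii) Choose $i$ with $w^i\ne0$ and $n=\gcd J_i\ge2$. Then $\nu_j=\Delta\rho^i_j/\rho^i_1$ is a probability distribution on the multiples of $n$, with finite mean $\|\rho^i\|_1/\rho^i_1$. Using \eqref{E:gf}, define a real sequence $\xi$ by
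\[
\hat\xi(z)=\frac{z^2}{\hat w^i(z)}=\frac{z(1-z)(1-\hat\pi(z))}{\rho^i_1(1-\hat\nu(z))}.
\]
The Taylor coefficients of $1/(1-\hat\nu)$ lie in $[0,1]$ by induction, and those of the numerator are absolutely summable. So $\xi$ is bounded. Let $\zeta\ne1$ be an $n$th root of unity. Then $\hat\nu(r\zeta)=\hat\nu(r)$, and
\[
\lim_{r\uparrow1}(1-r)\hat\xi(r\zeta)=\frac{\zeta(1-\zeta)(1-\hat\pi(\zeta))}{\|\rho^i\|_1}\ne0.
\]
This limit would vanish if $\xi_k\to0$. Hence $\xi$ has a cluster point $\bar\xi\ne0$.

On $\R$, let $h_i(x)=x^2/2$ and $h_{3-i}=0$. Let $G$ be the indicator function of $[-\Lambda,\Lambda]$, where $\Lambda>\sup_k|\xi_k|$. Put $x^k=0$ for $k\le0$ and $x^k=\xi_k$ for $k\ge1$. Then $p^k=(w^i*\xi)_k$ equals $1$ for $k=2$ and $0$ for all other $k\ge1$.

Apply \eqref{E:lift} with $\sigma=1$. Let $\mathcal T=\{0\}\cup\{t_k:k\ge0,\ k\ne2\}$, and let $\tilde G$ be $\tilde G_0$ plus the indicator function of the closed set
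\[
Z=\{(\xi_2,Rt_2)\}\cup(\R\times R\mathcal T).
\]
The domain of $\tilde G$ is nonempty and compact, so \eqref{E:recover} defines an instance. By \eqref{E:liftp}, its $k$th subproblem is
\[
\min\Big\{-p^kx+\frac{(t-Rt_k)^2}{2\kappa}:(x,t)\in Z,\ |x|\le\Lambda\Big\}.
\]
For $k\ne2$, the point $X^k$ is a solution. For $k=2$ it is a solution once $R$ is large, because $t_2$ has positive distance from $\mathcal T$. So $(X^k)$ is a run with cluster point $(\bar\xi,0)$.

Near this point, $\lambda(\tilde f+\tilde g)$ equals $-\omega_ix^2/2$ plus a function of $t$ alone. Each of its limiting subgradients at $(\bar\xi,0)$ therefore has first coordinate $-\omega_i\bar\xi$. This is nonzero since $\omega_i=\|w^i\|_1>0$, so the point is not critical.\qed

\subsection*{F\quad Proofs of Corollaries \ref{C:fin}, \ref{C:hb} and \ref{C:slow}}
\textbf{Corollary \ref{C:fin}.} Suppose that \eqref{E:ma} holds, and let $n$ be the last index with $a_n>0$. Then $0=a_{n+1}\ge\pi_1a_n$, so $\pi=0$ and $w^i=\rho^i$ is nonincreasing. Conversely, finitely supported nonincreasing sequences $w^i$ are nonnegative and satisfy \eqref{E:ma} with $\pi=0$. The inequalities $\Delta w^1_j\ge0$ and $\Delta w^2_j\ge0$ together say that $\Delta a_j\ge L|\Delta b_j|$.\qed

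\medskip\noindent
\textbf{Corollary \ref{C:hb}.} Put $s=1+\beta-\alpha$. Since $|s|<1+\beta$ and $\beta<1$, the roots $r_1,r_2$ of $r^2-sr+\beta$ lie in the open unit disc. The recursion is therefore Algorithm \ref{Alg} with
\[
\hat a(z)=\frac{\alpha z}{(1-r_1z)(1-r_2z)},\qquad b=\lambda a,\qquad c=0.
\]
Assumption \ref{A:coef} holds and $w^i=\omega_ia$. The condition $\sqrt\alpha+\sqrt\beta\le1$ is equivalent to $s\ge2\sqrt\beta$.

If it holds, then $r_1,r_2\in[0,1)$. The sequences $\pi=(r_1,0,\dots)$ and $\rho^i=\omega_i\alpha\,(1,r_2,r_2^2,\dots)$ satisfy \eqref{E:ma}, and $1\in J_i$ whenever $w^i\ne0$.

If it fails, some $a_j$ is negative. For $s<0$ we have $a_2=\alpha s<0$. For $0\le s<2\sqrt\beta$, write $s=2\sqrt\beta\cos\vartheta$ with $0<\vartheta\le\pi/2$; then $a_j=\alpha\beta^{(j-1)/2}\sin(j\vartheta)/\sin\vartheta$ changes sign. So $(a,b)$ is not a monotone averaging. Theorem \ref{T:main} gives the result.\qed

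\medskip\noindent
\textbf{Corollary \ref{C:slow}.} The maps $(G^*)'$, $h_1'$ and $h_2'$ are nondecreasing. So is the BPG map $B=(G^*)'\circ(\omega_1h_1'+\omega_2h_2')$, and hence $(y^k)$ is monotone. BPG is itself a monotone averaging, so $(y^k)$ converges to a critical point by Theorem \ref{T:suff}.

Suppose that $(y^k)$ is nonincreasing; the other case is symmetric. Assume that $x^j\in[y^{k-1},x^0]$ for all $j<k$, which is true for $k=1$. Since $w^i\ge0$, formula \eqref{E:split} gives
\[
y^k=B(y^{k-1})\le x^k\le B(x^0)\le x^0.
\]
This completes the induction.\qed

\end{document}
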